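# The Separation Curves of Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

## 1. MAIN RESULT

We work in the framework of Vovk [11]. A *local game* consists of an outcome space $\Omega$, a prediction space $\Gamma$, and a loss function $\lambda:\Omega\times\Gamma\to[0,\infty]$. In every trial $n$ experts announce predictions, then the learner announces one, and then the outcome is revealed. Let $L_t$ and $L_t(i)$ be the losses accumulated in the first $t$ trials by the learner and by expert $i$. In the *global game* $\mathcal G(c,a)$ the environment chooses $n$, the experts' predictions, and the outcomes, and the learner has to maintain
$$L_t\le cL_t(i)+a\ln n\qquad\text{for all } t \text{ and } i. \tag{1}$$
All local games are required to satisfy the four assumptions of [11]: $\Gamma$ is compact; each $\lambda(\omega,\cdot)$ is continuous; some prediction has finite loss on all outcomes; and none has zero loss on all outcomes.

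The *winning set* of a local game consists of the $(c,a)\in[0,\infty[^2$ for which the learner has a deterministic winning strategy. Its boundary is the *separation curve*. Vovk showed how to find the curve from the game: it is traced by the constants $(c(\beta),a(\beta))$, $\beta\in[0,1]$, of the Aggregating Algorithm.

We ask the converse question: *which curves are separation curves?* Put differently, if some bounds (1) are attainable and nothing else is known about the loss function, which other bounds must be attainable?

A point is *Northeast* of another if it is at least as large in both coordinates. A *region* is a closed, possibly empty, subset of $[1,\infty[\,\times[0,\infty[$ that contains everything Northeast of each of its points. The properties of $c(\beta)$ and $a(\beta)$ proved in [11, Section 3] amount to saying that winning sets are regions. In the familiar examples they are also convex. The exact answer lies strictly between these two properties.

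**Theorem 1.** *A set $W$ is the winning set of a local game if and only if it is a region and*
$$\operatorname{conv}\bigl(\{(c,a)\}\cup cW\bigr)\subseteq W\qquad\text{for all }(c,a)\in W. \tag{2}$$

Condition (2) comes from using learners as experts. A learner who attains $(c,a)$ can add other learners to the pool and inherit their bounds multiplied by $c$. The theorem says that there is no other general way of getting new bounds from old ones. Moreover, one round of this construction is enough.

**Corollary 1.** *For a compact $S\subseteq[1,\infty[\,\times[0,\infty[$, let $\langle S\rangle$ be the set of points Northeast of some point of*
$$\bigcup_{(c,a)\in S}\operatorname{conv}\bigl(\{(c,a)\}\cup cS\bigr).$$
*Then $\langle S\rangle$ is a winning set, and every winning set containing $S$ contains $\langle S\rangle$.*

We deduce Theorem 1 from a result that also describes all possible effects of randomization. A *superprediction* is a function $f:\Omega\to[0,\infty]$ with $f\ge\lambda(\cdot,\gamma)$ for some $\gamma$. The set of superpredictions is denoted by $\Sigma$ and carries the product topology. The *convex hull* of the game is the game whose predictions are the elements of the closed convex hull of $\Sigma$. It models a learner who may randomize and is charged the expected loss. For a region $R$ put
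$$\rho(R):=\inf\{(c-1)a\mid (c,a)\in R,\ a\ge1\}.$$

**Theorem 2.** *Regions $W$ and $R$ are the winning sets of some local game and of its convex hull, respectively, if and only if:*

1. *$R$ is convex and $W\subseteq R$;*
2. *for all $X=(c,a)\in W$ and $Y\in R$, the segment from $X$ to $cY$ lies in $W$;*
3. *if $\rho(R)=0$, then $W=R$.*

The games we construct have at most countably many outcomes. It turns out that the shape of the curve carries information about their number.

**Theorem 3.**

(a) *Every nonempty convex region disjoint from the axis $a=0$ is the winning set of a game with two outcomes and a proper loss function.*

(b) *For every $m\ge1$, some game with $m+1$ outcomes has a winning set that no game with at most $m$ outcomes has.*

(c) *Some winning sets require infinitely many outcomes.*

Nevertheless, finite loss matrices come arbitrarily close to every curve.

**Theorem 4.** *Let $W$ be a winning set, let $K\subseteq[0,\infty[^2\setminus W$ be compact, and let $\varepsilon>0$. There is a game with finite $\Omega$, finite $\Gamma$, and finite losses whose winning set contains $(1+\varepsilon)W$ and is disjoint from $K$.*

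Theorems 1 and 2 are proved in Sections 3–5, Theorem 3 in Section 6, and Theorem 4 in Section 7. In Section 8 we settle the problem about $\mathcal G(\infty,a)$ left open in [11, Section 7].

## 2. EXAMPLES

**Example 1** (Two Bounds). Suppose the learner wins at $(c_1,a_1)$ and $(c_2,a_2)$, where $c_1<c_2$ and $a_1>a_2$. By Corollary 1, the learner also wins on the segment from $(c_1,a_1)$ to $(c_1c_2,c_1a_2)$. Nothing else follows, apart from weakenings of these bounds.

For instance, $(2,3)$ and $(3,1)$ imply $(2.5,\,2.875)$, and the number $2.875$ cannot be lowered. So the staircase with corners $(2,3)$ and $(3,1)$ is not a separation curve. The staircase with corners $(2,2)$ and $(3,1)$ is one.

**Example 2** (The Ends of the Curve). If $c(1)=1$, as in every mixable game, then letting $c\to1$ in (2) shows that the whole winning set is convex. If $a(0)=0$, then from every $(c,a)\in W$ with $a>0$ a segment in $W$ leads strictly downwards. Hence the curve has no horizontal piece above the axis, and $a(\beta)$ is strictly increasing.

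**Example 3** (Randomization). Let $R$ be a convex region with $\rho(R)>0$. Theorem 2 allows $W=\emptyset$, and also $W=\kappa R$ for every $\kappa\ge1$. The simple prediction game has $W=2R$ [11, Examples 1 and 3].

The condition $\rho(R)=0$ means that, for suitable values $L$ of the best expert's loss, the bounds in $R$ give an excess loss of smaller order than $\sqrt{L\ln n}$. Whenever a randomizing learner can do this well, randomization is unnecessary.

## 3. MIXTURES

All distributions below have finite support, $\delta_f$ is the point mass at $f$, and monotonicity is non-strict unless stated otherwise. For $X=(c,a)$ with $c,a>0$ and a distribution $P$ on $[0,\infty]^\Omega$, put
$$T_XP(\omega):=-a\ln\sum_fP(f)\,e^{-cf(\omega)/a}.$$
We use Vovk's result in the following form [11, Theorem 1 and Lemmas 3, 5, 9, 12].

**Vovk's Theorem.** *The winning set is a region. A point $X$ with positive coordinates belongs to it if and only if $T_XP\in\Sigma$ for all distributions $P$ on $\Sigma$.*

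A region is the closure of its part with $a>0$, so it suffices to consider such points.

The mixture $T_XP$ is increasing in the functions being mixed, and continuous in them and in their weights. The Gibbs variational formula gives
$$T_XP(\omega)=\min_Q\bigl(c\,\mathbf E_Qf(\omega)+a\,\mathrm{KL}(Q\|P)\bigr),$$
with $Q$ ranging over distributions on the support of $P$. Hence $T_XP$ is increasing, concave, and positively homogeneous in $X$. It lies between $c\min f$ and $c\,\mathbf E_Pf$.

The set $\Sigma$ is closed, is closed upwards, contains a finite function, and does not contain $0$. Conversely, any set with these properties defines a local game, with $\Gamma:=\Sigma$ and $\lambda(\omega,f):=f(\omega)$. We therefore identify games with their sets of superpredictions. By compactness, some finite sum of coordinates is bounded away from $0$ on $\Sigma$, so the convex hull of a game is again a game.

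The *product* of games $\Sigma_j\subseteq[0,\infty]^{\Omega_j}$ is $\prod_j\Sigma_j$. Its outcome space is the disjoint union of the $\Omega_j$.

**Lemma 1.** *The winning set of a product is the intersection of the winning sets of its factors. The convex hull of a product is the product of the convex hulls.*

*Proof.* The first claim holds because $T_X$ acts coordinatewise. For finitely many factors, the second follows by taking product distributions. The general case follows by closure. ∎

Write $\ell_\sigma(c,a):=\sigma c+a$.

**Lemma 2.** *If $Z\in[0,\infty[^2$ lies outside a nonempty convex region $R$, then $\ell_\sigma(Z)<\min_R\ell_\sigma$ for some rational $\sigma>0$.*

*Proof.* A strictly separating linear functional has nonnegative coefficients. Increasing them slightly, so that they become positive and rational, does not decrease its infimum over $R$. ∎

## 4. NECESSITY OF THE CONDITIONS

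Let $C$ be the convex hull of a game $\Sigma$. Let $W$ and $R$ be the winning sets of $\Sigma$ and $C$.

**Lemma 3.** *Conditions 1 and 2 of Theorem 2 hold.*

*Proof.* The set $R$ is convex because $C$ is convex and $T_XP$ is concave in $X$.

Let $X=(c,a)\in W$, and let $P$ be a distribution on $\operatorname{conv}\Sigma$. Replace each function in its support by a distribution on $\Sigma$ having that function as its mean. By Jensen's inequality this does not increase $T_XP$, so $T_XP\in\Sigma$. By continuity,
$$T_XP\in\Sigma\qquad\text{for all distributions }P\text{ on }C. \tag{3}$$
In particular $W\subseteq R$.

Now let $Y\in R$, let $0<\theta<1$, and let $P$ be a distribution on $\Sigma$. Then $g:=T_YP\in C$, and $cg=T_{cY}P$. Jensen's inequality and concavity give
$$\begin{aligned}T_X\bigl(\theta P+(1-\theta)\delta_g\bigr)&=-a\ln\bigl(\theta e^{-T_XP/a}+(1-\theta)e^{-T_{cY}P/a}\bigr)\\&\le\theta\,T_XP+(1-\theta)\,T_{cY}P\\&\le T_{\theta X+(1-\theta)cY}P.\end{aligned} \tag{4}$$
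The left-hand side is in $\Sigma$ by (3). Hence $\theta X+(1-\theta)cY\in W$. The endpoint $cY$ belongs to $W$ because $W$ is closed. ∎

**Lemma 4.** *If $\rho(R)=0$, then $\Sigma=C$.*

*Proof.* Both sets are compact, so it suffices to compare their restrictions to finite sets of outcomes. We therefore assume that $\Omega$ is finite.

Choose $(c_k,a_k)\in R$ with $a_k\ge1$ and $(c_k-1)a_k\le k^{-2}$, and then multiply $a_k$ by $k$. The resulting points $X_k=(c_k,a_k)\in R$ satisfy $\eta_k:=c_k/a_k\to0$ and $c_k-1=o(\eta_k)$.

Let $q$ be a vector with positive components. The function $f\mapsto q\cdot f$ has the same finite minimum on $\Sigma$ and on $C$. Suppose it has two minimizers $f\ne g$ in $C$. Then
$$T_{X_k}\bigl(\tfrac12\delta_f+\tfrac12\delta_g\bigr)=c_k\Bigl(\frac{f+g}2-\frac{\eta_k}8(f-g)^2+O(\eta_k^2)\Bigr)$$
belongs to $C$ and gives a smaller value for large $k$, which is impossible. So the minimizer in $C$ is unique and lies in $\Sigma$.

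Next let $f\in C$ be finite. For $N>0$, let $g$ minimize $\sum_\omega e^{N(g(\omega)-f(\omega))}$ over $C$. Comparison with $f$ gives $g\le f+N^{-1}\ln|\Omega|$. Differentiating along segments in $C$ shows that $g$ also minimizes the linear function with coefficients $q(\omega)=e^{N(g(\omega)-f(\omega))}$. Hence $g\in\Sigma$. Letting $N\to\infty$, we obtain $f\in\Sigma$.

Finally let $f\in C$ be arbitrary, and let $f_0\in\Sigma$ be finite. For $0<p<1$, the function $T_{X_k}((1-p)\delta_f+p\delta_{f_0})$ is a finite element of $C$, and so lies in $\Sigma$. It is at most $c_kf-a_k\ln(1-p)$. Letting $p\to0$ and then $k\to\infty$ gives $f\in\Sigma$. ∎

## 5. CONSTRUCTION OF THE LOCAL GAME

The construction has three steps. A shifted logarithmic game has a straight separation curve. Products of such games give all convex regions. Cutting a small corner out of a product then excludes one prescribed point, and condition 2 ensures that no point of $W$ is excluded with it.

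Let $\sigma\ge0$ and $A>0$, and let $q=(q_0,q_1)$ be a positive probability vector. Define $B(\sigma,A,q)$ to be the set of $f\in[0,\infty]^2$ such that
$$f(i)\ge-\sigma\ln q_i-A\ln p_i,\qquad i=0,1,$$
for some probability vector $p$. Equivalently, $\sum_iq_i^{-\sigma/A}e^{-f(i)/A}\le1$. This game is convex.

**Lemma 5.** *Let $X=(c,a)$ with $c\ge1$ and $a>0$, and put $d:=\min(cA,a)$. For every distribution $P$ on $B(\sigma,A,q)$ there is a probability vector $p$ with*
$$T_XP(i)\ge-c\sigma\ln q_i-d\ln p_i,\qquad i=0,1. \tag{5}$$
*The point $X$ is winning in $B(\sigma,A,q)$ if and only if $\ell_\sigma(X)\ge\sigma+A$.*

*Proof.* Each $f$ in the support satisfies $cf(i)\ge-c\sigma\ln q_i-d\ln p^f_i$ for some probability vector $p^f$. Since $T_XP\ge T_{(c,d)}P$, inequality (5) holds with $p:=\sum_fP(f)p^f$.

If $\ell_\sigma(X)\ge\sigma+A$, then $(c-1)\sigma+d\ge A$. Hölder's inequality now gives
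$$\sum_iq_i^{-\sigma/A}e^{-T_XP(i)/A}\le\sum_iq_i^{(c-1)\sigma/A}p_i^{d/A}\le1.$$

If $\ell_\sigma(X)<\sigma+A$, let $P$ give weight $q_i$ to the function equal to $-\sigma\ln q_i$ at $i$ and to $\infty$ at the other outcome. Then $T_XP(i)=-\ell_\sigma(X)\ln q_i$, and this is not a superprediction. ∎

Fix $W$ and $R$ satisfying the conditions of Theorem 2. Two cases are immediate. If $R=\emptyset$, take the product of the games $B(1,A,(\frac12,\frac12))$, $A=1,2,\ldots$. If $(1,0)\in R$, then $W=R$, and we take the game with one outcome and one prediction, of loss $1$.

Otherwise $v(\sigma):=\min_R\ell_\sigma>\sigma$ for all $\sigma>0$. Put
$$B_\sigma:=B\bigl(\sigma,\ v(\sigma)-\sigma,\ (\tfrac12,\tfrac12)\bigr),\qquad \Sigma_0:=\prod_{\sigma\in\mathbb Q,\ \sigma>0}B_\sigma.$$
By Lemmas 1, 2, and 5, $\Sigma_0$ is a convex game with winning set $R$. This finishes the proof when $\rho(R)=0$.

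Assume that $\rho:=\rho(R)>0$. Fix a rational point $Z=(c_0,a_0)\notin W$ with $c_0>1$ and $a_0>0$.

**Lemma 6.** *There is a finite nonempty set $F$ of positive numbers such that every $X=(c,a)\in W$ satisfies*
$$\min\bigl(\ell_\sigma(X),\,c\,v(\sigma)\bigr)>\ell_\sigma(Z) \tag{6}$$
*for some $\sigma\in F$.*

*Proof.* We may assume $W\neq\emptyset$. For $X\in W$, condition 2 shows that $W$ contains the smallest convex region containing $X$ and $cR$. Lemma 2 gives a $\sigma$ satisfying (6), and the same $\sigma$ works in a neighbourhood of $X$.

Let $\kappa$ be the infimum of $c$ over $W$. Since $W$ is closed, $\kappa R\subseteq W$. Hence $\kappa v(\sigma_*)>\ell_{\sigma_*}(Z)$ for some $\sigma_*>0$. This $\sigma_*$ works for all $X\in W$ outside the compact set where $\ell_{\sigma_*}(X)\le\ell_{\sigma_*}(Z)$. Finitely many of the neighbourhoods cover that set. ∎

One more factor is needed to make the cut invisible to a randomizing learner. Choose an integer $m\ge c_0(1+\rho)/\rho$, and then $b>0$ with $mb\le2\rho/(1+\rho)^2$. Define the convex game
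$$D:=\Bigl\{g\in[0,\infty]^m\Bigm| g(k)\ge\frac b{1+\rho}\text{ for all }k,\ \ \sum_kg(k)\ge mb\Bigr\}.$$
Its minimal elements form a simplex. Each vertex of this simplex has a coordinate exceeding $mb\rho/(1+\rho)\ge c_0b$.

**Lemma 7.** *The winning set of $D$ contains $R$.*

*Proof.* Let $X=(c,a)\in R$. We may assume that $P$ is concentrated on the simplex. All coordinates of $T_XP$ are at least $cb/(1+\rho)$, which settles the case $c\ge1+\rho$.

If $c<1+\rho$, then $(c,1)\notin R$. So $a>1$ and $(c-1)a\ge\rho\ge c^2mb/2$. Using $-\ln u\ge1-u$ and $1-e^{-x}\ge x-x^2/2$, we find
$$\sum_kT_XP(k)\ge c\,mb-\frac{c^2(mb)^2}{2a}\ge mb.\qquad∎$$

Put $\Pi_Z:=D\times\prod_{\sigma\in F}B_\sigma$. Let $U$ be the set of functions that are smaller than $c_0b$ on every outcome of $D$, and smaller than $\ell_\sigma(Z)\ln2$ on both outcomes of $B_\sigma$ for every $\sigma\in F$. This set is open and closed downwards, so
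$$\Sigma_Z:=\Pi_Z\setminus U$$
is a game.

**Lemma 8.** *The winning set of $\Sigma_Z$ contains $W$ and contains no point strictly Southwest of $Z$. The convex hull of $\Sigma_Z$ is $\Pi_Z$.*

*Proof.* Let $X=(c,a)\in W$, and let $P$ be a distribution on $\Sigma_Z$. Since $X\in R$, we have $T_XP\in\Pi_Z$. Choose $\sigma\in F$ satisfying (6) and apply (5) to the factor $B_\sigma$. Some $p_i$ is at most $1/2$, and at that outcome $T_XP$ is at least
$$(c\sigma+d)\ln2=\min\bigl(c\,v(\sigma),\,\ell_\sigma(X)\bigr)\ln2>\ell_\sigma(Z)\ln2.$$
Hence $T_XP\notin U$, and $X$ is winning.

For $i=0,1$, let $f_i$ be equal to $b$ on the outcomes of $D$. On each $B_\sigma$, let it be $\sigma\ln2$ at outcome $i$ and $\infty$ at the other outcome. Both functions belong to $\Sigma_Z$. The mixture $T_X(\frac12\delta_{f_0}+\frac12\delta_{f_1})$ equals $cb$ on $D$ and $\ell_\sigma(X)\ln2$ on $B_\sigma$. It lies in $U$ when $X$ is strictly Southwest of $Z$.

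Finally, every element of $\Pi_Z$ whose $D$-component is a vertex of the simplex lies outside $U$. Every element of $\Pi_Z$ dominates a convex combination of such elements. ∎

*Proof of Theorem 2.* Necessity was proved in Section 4. For sufficiency, take the product of $\Sigma_0$ and all the games $\Sigma_Z$. Since $W$ is closed, every point outside $W$ with $c\ge1$ is strictly Southwest of some admissible $Z$. By Lemmas 1 and 8, the winning set of the product is $W$. Its convex hull is the product of $\Sigma_0$ and the $\Pi_Z$, whose winning set is $R$. ∎

*Proof of Theorem 1.* Conditions 1 and 2 of Theorem 2 imply (2). Conversely, let a region $W$ satisfy (2), and let $R$ be its closed convex hull. Conditions 1 and 2 are clear. If $\rho(R)=0$, the infimum of $c$ over $W$ is $1$, so (2) makes $W$ convex and $W=R$. Thus Theorem 2 applies. ∎

*Proof of Corollary 1.* The set $\langle S\rangle$ is a region, and by (2) it lies in every winning set containing $S$. It remains to check that it satisfies (2).

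For $X=(c,a)\in S$, let $K_X$ be the convex set of points Northeast of $\operatorname{conv}(\{X\}\cup cS)$. Any $X'=(c',a')\in\langle S\rangle$ belongs to some $K_X$, and then $c'\ge c$. All of $\langle S\rangle$ is Northeast of $\operatorname{conv}S$, so $c'\langle S\rangle\subseteq K_X$. Therefore $\operatorname{conv}(\{X'\}\cup c'\langle S\rangle)\subseteq K_X\subseteq\langle S\rangle$. ∎

## 6. THE NUMBER OF OUTCOMES

We begin with $\Omega=\{0,1\}$. Call $x:[0,\infty[\,\to[1,\infty[$ a *profile* if it is increasing, locally Lipschitz, constant on $[0,1]$, unbounded, and of at most linear growth. A profile defines a game $\Sigma(x)$ with predictions $t\in[0,\infty]$ and losses
$$\lambda(1,t):=x(t),\qquad\lambda(0,t):=y(t):=\int_t^\infty\frac{x'(u)}{e^u-1}\,du,$$
where $x(\infty)=\infty$ and $y(\infty)=0$.

For $0<q<1$, differentiation shows that $qx(t)+(1-q)y(t)$ is minimized at $t=-\ln q$. So the loss is proper when $t$ is read as the probability $e^{-t}$. Integrating by parts, we find that the minimum is
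$$H_x(q)=(1-q)\int_{-\ln q}^\infty\frac{x(u)\,e^u}{(e^u-1)^2}\,du.$$
A function $f$ belongs to $\Sigma(x)$ if and only if $f(1)\ge x(0)$ and $qf(1)+(1-q)f(0)\ge H_x(q)$ for all $q$. To see sufficiency when $f(1)<\infty$, choose $t\ge1$ with $x(t)=f(1)$ and take $q=e^{-t}$. Consequently, $x_1\le x_2$ implies $\Sigma(x_2)\subseteq\Sigma(x_1)$.

**Lemma 9.** *The point $(c,a)$, $a>0$, is winning in $\Sigma(x)$ provided that*
$$x(t')\le c\,x(t)+a(t'-t)\qquad\text{whenever }t\le t'. \tag{7}$$

*Proof.* Put $\tilde x(t):=\min_{u\le t}(c\,x(u)+a(t-u))$. This is a profile with $x\le\tilde x\le cx$ and $\tilde x'\le a$. Hence
$$c\,\Sigma(x)\subseteq\Sigma(\tilde x)\subseteq\Sigma(x).$$
Applying $T_{(c,a)}$ to some functions is the same as applying $T_{(1,a)}$ to their multiples by $c$. So it suffices to show that $(1,a)$ is winning in $\Sigma(\tilde x)$. This means that the image of $\Sigma(\tilde x)$ under $f\mapsto e^{-f/a}$ is convex.

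The image is the set under the curve $(e^{-\tilde x/a},e^{-\tilde y/a})$. The slope of this curve is $-k(t)$, where $k=e^{(\tilde x-\tilde y)/a}/(e^t-1)$, and
$$(\ln k)'=\Bigl(\frac{\tilde x'}a-1\Bigr)\frac{e^t}{e^t-1}\le0.$$
The abscissa decreases with $t$, so the curve is the graph of a concave function. ∎

*Proof of Theorem 3(a).* Let $R$ be the given region and $v(\sigma):=\min_R\ell_\sigma$. Since $R$ is closed and misses the axis,
$$\min_{(c,a)\in R}(c+ar)\to\infty\qquad(r\to\infty). \tag{8}$$
Let $\sigma_1,\sigma_2,\ldots$ list every positive rational infinitely often. Put
$$z_1:=1,\qquad r_k:=z_k/\sigma_k,\qquad z_{k+1}:=r_kv(\sigma_k)=\min_{(c,a)\in R}(cz_k+ar_k).$$
The $z_k$ increase. By (8) they at least double whenever $\sigma_k$ is small, so $z_k\to\infty$. Using (8) again, choose $d_k\ge1$ with $c+ad_k\ge z_{k+1}$ on $R$. For $k=1,2,\ldots$ in turn, let $x$ stay at height $z_k$ on an interval of length $d_k$, and then rise linearly to $z_{k+1}$ on a *ramp* of length $r_k$.

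Let $(c,a)\in R$. Moving $t$ to the right or $t'$ to the left along a flat piece only makes (7) harder, so we may assume that both lie on ramps. Let $t'$ lie on ramp $k$. If $t$ lies on an earlier ramp, the right-hand side of (7) is at least $c+ad_k\ge z_{k+1}$. If both lie on ramp $k$, then
$$x(t')-x(t)\le\frac{t'-t}{r_k}\bigl((c-1)z_k+ar_k\bigr)\le(c-1)x(t)+a(t'-t).$$
So (7) holds. In particular $x$ is a profile, and all of $R$ is winning.

Now let $X=(c,a)\notin R$. By Lemma 2, $\ell_\sigma(X)=(1-2\varepsilon)v(\sigma)$ for some rational $\sigma>0$ and some $\varepsilon>0$. Consider a ramp $[t,t+r]$ with $\sigma_k=\sigma$, rising from $z$ to $z'$. Then $cz+ar=(1-2\varepsilon)z'$.

Let $P$ give weight $p:=e^{-r-\varepsilon z'/a}$ to prediction $t$ and the remaining weight to prediction $\infty$. Then $T_XP(1)=(1-\varepsilon)z'$. For a fixed $(c_1,a_1)\in R$, integration by parts and (7) give
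$$T_XP(0)\le cp\,y(t)\le2cp\int_t^\infty x(u)e^{-u}du\le2c\,(c_1z+a_1)\,e^{-\varepsilon z'/a}e^{-t-r}.$$
On the other hand, every prediction $s$ with $x(s)\le(1-\varepsilon)z'$ has
$$y(s)\ge\int_s^{t+r}x'(u)e^{-u}du\ge\varepsilon z'e^{-t-r}.$$
Since $z\le z'$ and $z$ can be taken arbitrarily large, $T_XP\notin\Sigma(x)$ for a suitable ramp. ∎

For the remaining parts we pass many of the segments in (2) through one point. Put $Z:=(4,1)$ and, for $s\in[4,6]$,
$$c_s:=\frac s2+\frac2s,\qquad X_s:=\Bigl(c_s,\ 1+\frac{4-c_s}{s^2}\Bigr),\qquad Y_s:=\Bigl(s,\frac1s\Bigr).$$
Let $S$ be the set of all $X_s$ and $Y_s$. We have $2<c_s<4$, and $ca\ge1$ on $S$. Therefore, for $\sigma=1/s^2$,
$$\ell_\sigma\ge\frac2s\ \text{ on }S,\qquad \ell_\sigma(X_s)=\ell_\sigma(c_sY_s)=\frac{2c_s}s=\ell_\sigma(Z). \tag{9}$$
Thus $Z$ is an interior point of the segment $I_s$ from $X_s$ to $c_sY_s$, whose slope is $-1/s^2$. The next lemma, proved in the Appendix, is an extra law obeyed by games with few outcomes.

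**Lemma 10.** *Let $s_1,\ldots,s_m\in[4,6]$ be distinct. There is $\varepsilon\in\,]0,1[$ such that $(1-\varepsilon)Z$ is winning in every game with at most $m$ outcomes in which all $X_{s_j}$ and $Y_{s_j}$ are winning.*

*Proof of Theorem 3(c).* By (9), $\ell_\sigma\ge\ell_\sigma(Z)$ on $\operatorname{conv}(\{X_s\}\cup c_sS)$. On $\operatorname{conv}(\{Y_s\}\cup sS)$ the first coordinate is at least $4$. So the winning set $\langle S\rangle$ contains no point $(1-\varepsilon)Z$ with $\varepsilon>0$. By Lemma 10 it requires infinitely many outcomes. ∎

*Proof of Theorem 3(b).* Fix $s_1,\ldots,s_m$ and $\varepsilon$ as in Lemma 10. It suffices to construct a game with outcomes $0,1,\ldots,m$ in which all $X_{s_j}$ and $Y_{s_j}$ are winning and $(1-\varepsilon)Z$ is not.

Put $\sigma_j:=1/s_j^2$ and $A_j:=2/s_j-\sigma_j$. Let $N$ be large and $b:=e^{-N}$. Define probability vectors $q^j$ by $-\sigma_j\ln q^j_0=b$, so that $-\ln q_1^j=N+O(1)$. Put
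$$\begin{aligned}\Pi&:=\{f\mid(f(0),f(j))\in B(\sigma_j,A_j,q^j)\text{ for }j=1,\ldots,m\},\\ U&:=\{f\mid f(0)<4b,\ \ f(j)<(1-\varepsilon/2)\,\ell_{\sigma_j}(Z)N\text{ for }j=1,\ldots,m\}.\end{aligned}$$
Our game is $\Pi\setminus U$.

By (9) and Lemma 5, $T_XP\in\Pi$ for all $X\in S$ and all $P$ on $\Pi$. If $X=Y_{s_j}$, then $T_XP(0)\ge4b$, so $T_XP\notin U$. If $X=X_{s_j}$, apply (5) to the pair of outcomes $0,j$. By (9), $c_{s_j}\sigma_j+d=\ell_{\sigma_j}(Z)$. Suppose $T_XP(0)<4b$. Then $dp_1\le-d\ln p_0<4b$, and hence $T_XP(j)\ge\ell_{\sigma_j}(Z)N-O(1)$. Again $T_XP\notin U$ for large $N$.

Finally, give weight $1-\varepsilon b$ to $(b,\infty,\ldots,\infty)$ and weight $\varepsilon b$ to $(\infty,-\sigma_1\ln q^1_1,\ldots,-\sigma_m\ln q^m_1)$. Both functions belong to $\Pi\setminus U$. For this $P$,
$$T_ZP(0)=4b-\ln(1-\varepsilon b)\le(4+2\varepsilon)b,\qquad T_ZP(j)=\ell_{\sigma_j}(Z)N+O(1).$$
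Thus $T_{(1-\varepsilon)Z}P=(1-\varepsilon)T_ZP\in U$ for large $N$. ∎

## 7. FINITE GAMES

*Proof of Theorem 4.* Every point of $K$ is strictly Southwest of some $Z\notin W$, and by compactness finitely many such $Z$ suffice. Take the game of Section 5 with winning set $W$. Keep only finitely many of its factors, chosen so that each of these $Z$ is still losing. The resulting game $\Sigma$ has finitely many outcomes, its losses are at least some $b>0$, and its winning set contains $W$.

Let $\tau>0$, and let $M:=b(1+\tau)^k$ with $k$ a large integer. For $x\in[b,\infty]$, let $[x]$ be the largest of the numbers $b,b(1+\tau),\ldots,M$ that does not exceed $x$. Consider the finite game whose predictions are the functions $[f]$, $f\in\Sigma$. Write $[P]$ for the image of a distribution $P$.

As $\tau\to0$ and $M\to\infty$, rounding converges to the identity uniformly on the compact space $[b,\infty]$. Since $T_Z$ is continuous and $\Sigma$ is closed, each of our points $Z$ is losing in the finite game once $\tau$ is small and $M$ is large. So the winning set misses $K$.

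If $W\ne\emptyset$, fix $(c_1,a_1)\in W$ with $a_1>0$ and $c_1\le(1+\tau)c$ for all $(c,a)\in W$. Let $X=(c,a)\in W$ with $0<a\le a_1$, so that $\eta:=c/a\ge1/a_1$. Let $P$ be a distribution on $\Sigma$, and put $g:=T_XP/c\ge b$. Since $(1+\tau)[x]\ge\min(x,M)$,
$$T_{(1+\tau)X}[P]\ge-a\ln\bigl(e^{-\eta g}+e^{-\eta M}\bigr)=c\Bigl(\min(g,M)-\frac1\eta\ln\bigl(1+e^{-\eta|M-g|}\bigr)\Bigr).$$
The subtracted term is at most $a_1e^{-M/(2a_1)}$ where $g\le M/2$, and at most $a_1\ln2$ elsewhere. For large $M$, uniformly in $X$ and $P$, it follows that
$$T_{(1+\tau)^2X}[P]\ge c\min(g,M)\ge[T_XP].$$
So $(1+\tau)^2X$ is winning in the finite game.

If $X\in W$ has $a>a_1$, then $(1+\tau)X$ is Northeast of $(c_1,a_1)$. Hence all of $(1+\tau)^3W$ is winning, and it remains to take $\tau$ small. ∎

## 8. GAMES WITH INFINITE c

In $\mathcal G(\infty,a)$ the learner must keep $L_t\le a\ln n$ as long as some expert is *perfect*, that is, has zero loss. Let $a_\infty$ be the infimum of the $a$ for which this is possible. Vovk proved that $0\le a_\infty\le a(0)$, gave two games with the same curve attaining the two extremes, and asked for an explicit formula. For a distribution $P$ on $\Gamma$ put $\pi_P(\omega):=P\{\gamma\mid\lambda(\omega,\gamma)=0\}$.

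**Theorem 5.** *With the conventions $0/0=0$, $x/0=\infty$ for $x>0$, and $\sup\emptyset=0$,*
$$a_\infty=\sup_P\ \inf_{\gamma\in\Gamma}\ \sup_{\omega:\ \pi_P(\omega)>0}\ \frac{\lambda(\omega,\gamma)}{-\ln\pi_P(\omega)}.$$
*Every nonempty separation curve occurs together with every value $a_\infty\in[0,a(0)]$.*

*Proof.* Put $f_P:=-a\ln\pi_P$, with the value $\infty$ where $\pi_P=0$. We show that the learner wins $\mathcal G(\infty,a)$ if and only if every $f_P$ is a superprediction. This gives the formula.

Let $n_t$ be the number of perfect experts after $t$ trials. If the condition holds, the learner takes for $P$ the empirical distribution of the perfect experts' predictions and predicts with some $\gamma$ such that $\lambda(\cdot,\gamma)\le f_P$. While $n_t\ge1$, the loss in trial $t$ is at most $a\ln(n_{t-1}/n_t)$. These bounds sum to at most $a\ln n$.

Suppose $f_P\notin\Sigma$. By compactness there are $\varepsilon>0$ and a finite set $\Omega'$, on which $f_P$ is finite, such that every $\gamma$ has $\lambda(\omega,\gamma)\ge f_P(\omega)+2\varepsilon$ for some $\omega\in\Omega'$. The environment distributes the perfect experts over the support of $P$ in proportions close to $P$, and answers $\gamma$ with such an $\omega$.

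There are constants $N_0$ and $p\in\,]0,1[$ such that, whenever $n_{t-1}\ge N_0$, this gives $n_t\ge p\,n_{t-1}$ and a loss of at least $\varepsilon+a\ln(n_{t-1}/n_t)$. Until $n_t$ drops below $N_0$, and at the trial when it does, we therefore have
$$L_t\ge t\varepsilon+a\ln(n/n_t).$$
If it never drops below $N_0$, the learner loses. Otherwise, at that trial $1\le n_t<N_0$ and $t\ge\ln(n/N_0)/\ln(1/p)$. Hence $L_t>a\ln n$ when $n$ is large.

For the last claim, note that $a(0)$ is the infimum of $a$ over the winning set. All losses in the game of Section 5 are positive, so there $a_\infty=0$. For $0<A\le a(0)$, take its product with $B(0,A,(\frac12,\frac12))$. By Lemmas 1 and 5 the winning set is unchanged. The criterion above now requires $(-a\ln p_0,-a\ln p_1)$ to belong to the new factor whenever $p_0+p_1\le1$. This holds exactly when $a\ge A$. ∎

## 9. CONNECTIONS WITH LITERATURE

The Aggregating Algorithm is from Vovk [10]. The separation curve, its description by mixtures, and its monotonicity and continuity are from [11]. Example 6 of [11] produces an empty curve from predictions at widely separated scales, and the ramps of Section 6 are in the same spirit. Our description of games by their superpredictions follows Chernov et al. [5]. Adamskiy et al. [2] study how the constants change when outcomes arrive in packs. We know of no earlier treatment of the inverse problem or of condition (2).

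Most later work concerns the part of the curve on the line $c=1$. Haussler et al. [7], van Erven et al. [6], and Cabrera Pacheco and Williamson [4] determine it by comparing the curvature of the loss with that of the logarithmic loss. The last step of Lemma 9 is this known criterion. The integral form of the losses in Section 6 is the standard representation of proper losses; see Schervish [9].

Using learners as experts is an old device. Watkins used it to transfer the lower bound of [11] with $c=1$ to a fixed number of experts (see the appendix of [12]). The convexity of $R$ is elementary, since it also follows by averaging two strategies. The main content of Theorems 1 and 2 is the converse: these devices, together with Lemma 4, account for all restrictions.

Lemma 4 has two close relatives. Kalnishkan and Vyugin [8] proved that, for finitely many outcomes, sublinear regret is attainable exactly when the finite part of $\Sigma$ is convex. Their hypothesis concerns the game itself, whereas ours concerns only its convex hull. The principle that non-unique optimal predictions force regret of order $\sqrt t$ appears in [7] and in Abernethy et al. [1]. The approximation by minimizers of positive linear functions in our proof is the idea of Arrow, Barankin, and Blackwell [3].

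Theorem 3 shows that the classes of curves with $m$ outcomes form a strictly increasing chain. We have not described the class exactly for any fixed $m\ge2$, and the case $m=2$ seems the natural next problem.

## APPENDIX: PROOF OF LEMMA 10

The idea is that inequality (4) can be nearly tight at a given outcome for only one of the segments, unless the losses at that outcome are very small. Very small losses can be reduced by reweighting.

Write $X_j=(c_j,a_j)$ and $X_j'$ for the endpoints $X_{s_j}$ and $c_{s_j}Y_{s_j}$ of $I_{s_j}$. Let $Z=\theta_jX_j+(1-\theta_j)X'_j$.

Suppose the lemma is false. Duplicating outcomes if necessary, we obtain games $\Sigma_\nu$, $\nu\ge2$, on a common set of $m$ outcomes, in which all $X_{s_j}$ and $Y_{s_j}$ are winning, and distributions $P_\nu$ on $\Sigma_\nu$ such that
$$(1-1/\nu)\,h_\nu\notin\Sigma_\nu,\qquad\text{where }h_\nu:=T_ZP_\nu. \tag{10}$$
This is an open condition. By giving a small weight to a finite positive superprediction, we may assume that $0<h_\nu<\infty$.

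Let $u_\nu(\omega)$ be the gradient of $X\mapsto T_XP_\nu(\omega)$ at $Z$, divided by $h_\nu(\omega)$. By monotonicity, homogeneity, and concavity,
$$u_\nu(\omega)\ge0,\qquad u_\nu(\omega)\cdot Z=1,\qquad T_XP_\nu(\omega)\le h_\nu(\omega)\,u_\nu(\omega)\cdot X. \tag{11}$$
Pass to a subsequence along which $u_\nu(\omega)\to u(\omega)$ and $h_\nu(\omega)\to h(\omega)\in[0,\infty]$ for all $\omega$. Call $\omega$ *small* if $h(\omega)=0$. Say that $\omega$ *blocks* $j$ if it is not small and $u(\omega)$ is orthogonal to $I_{s_j}$. Each outcome blocks at most one $j$.

For a fixed $j$, a number $\theta\in\,]0,1[$, and a distribution $Q$ on $\Sigma_\nu$, put
$$M_\theta Q:=-a_j\ln\bigl(\theta e^{-T_{X_j}Q/a_j}+(1-\theta)e^{-T_{X'_j}Q/a_j}\bigr).$$
This is the left-hand side of (4), so it belongs to $\Sigma_\nu$. Say that $\theta$ and a sequence $Q_\nu$ *gain* at $\omega$ if $\limsup_\nu M_\theta Q_\nu(\omega)/h_\nu(\omega)<1$. A gain at every outcome contradicts (10).

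*Claim.* If $\omega$ is not small and does not block $j$, there is $\tau_0>0$ such that $\theta$ and $Q_\nu$ gain at $\omega$ whenever $|\theta-\theta_j|\le\tau_0$ and $Q_\nu\ge(1-\tau_0)P_\nu$.

Indeed, the numbers $\alpha:=u(\omega)\cdot X_j$ and $\alpha':=u(\omega)\cdot X'_j$ are different, and $\theta_j\alpha+(1-\theta_j)\alpha'=1$. So the decreasing function
$$\varphi(x):=-\frac{a_j}x\ln\bigl(\theta_je^{-x\alpha/a_j}+(1-\theta_j)e^{-x\alpha'/a_j}\bigr)$$
is less than $1$ for all $x>0$. By (11), $M_{\theta_j}P_\nu(\omega)/h_\nu(\omega)\le\varphi(h_\nu(\omega))+o(1)$. Passing to $\theta$ and $Q_\nu$ increases the numerator by at most $O(\tau_0)$, uniformly in $\nu$. Since $h_\nu(\omega)$ is bounded away from $0$, the claim follows.

*Case 1: no outcome is small.* Some $j$ is blocked by at most one outcome. If it is not blocked, the claim gives the contradiction. Otherwise let $\omega$ block it. Then both components of $u(\omega)=(u_1,u_2)$ are positive, and $u(\omega)\cdot X_j=u(\omega)\cdot X'_j=1$.

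Let $f_\nu$ have the least value at $\omega$ in the support of $P_\nu$. The derivative of $T_XP_\nu(\omega)$ with respect to $c$ is a weighted mean of the values at $\omega$. Hence $f_\nu(\omega)\le(u_1+o(1))h_\nu(\omega)$. Put $Q_\nu:=(1-\tau)P_\nu+\tau\delta_{f_\nu}$. For $X=(c,a)\in\{X_j,X'_j\}$, Jensen's inequality and (11) give
$$T_XQ_\nu(\omega)\le(1-\tau)T_XP_\nu(\omega)+\tau cf_\nu(\omega)\le\bigl(1-\tau au_2+o(1)\bigr)h_\nu(\omega).$$
So $\theta_j$ and $Q_\nu$ gain at $\omega$. For small $\tau>0$ they gain at all other outcomes by the claim.

*Case 2: some outcome is small.* Then some $j$ is not blocked. Take $\theta$ slightly larger than $\theta_j$, and let $X=(c,a):=\theta X_j+(1-\theta)X'_j$. We have $c<4$ and $a>1$. Put $\mu:=c/4<1$, and define $\tau>0$ by $(1-\tau)a=\mu$. Note that $\tau\to0$ as $\theta\to\theta_j$.

With $\psi_X(x):=a(1-e^{-cx/a})$ we have
$$T_XQ(\omega)=-a\ln\bigl(1-\mathbf E_Q\psi_X(f(\omega))/a\bigr).$$
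Moreover, $\psi_X\le a\psi_Z$ everywhere, and $\psi_X\le\sqrt\mu\,\psi_Z$ on some interval $[0,x_0]$ with $x_0>0$.

For small $\omega$ we have $\mathbf E_{P_\nu}\psi_Z(f(\omega))\le h_\nu(\omega)\to0$. So the functions that exceed $x_0$ at some small outcome have total weight $o(1)$. Define $Q_\nu$ by multiplying their weights by $1-\tau$ and renormalizing. Since $(1-\tau)a\le\sqrt\mu$, every small $\omega$ satisfies
$$\mathbf E_{Q_\nu}\psi_X(f(\omega))\le(\sqrt\mu+o(1))\,h_\nu(\omega).$$
By (4), $M_\theta Q_\nu(\omega)\le T_XQ_\nu(\omega)\le(\sqrt\mu+o(1))h_\nu(\omega)$, which is a gain. Since $Q_\nu\ge(1-\tau)P_\nu$, the claim gives a gain at all remaining outcomes when $\theta$ is close enough to $\theta_j$. This again contradicts (10). ∎
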